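# A SHORT CONVERGENCE PROOF FOR BILEVEL OPTIMIZATION WITH SUBMODULAR LOWER LEVELS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

BiGAP is a recent method for bilevel problems with a binary submodular lower level. It reaches an $\varepsilon$-stationary point of a smoothed penalty using $\mathcal O(\varepsilon^{-4})$ submodular minimizations, or $\mathcal O(\varepsilon^{-6})$ under coupled constraints. We give a short, self-contained proof of both guarantees for the original algorithms, assumptions, and parameter choices. The main step freezes the Lagrangian at the computed primal–dual pair and shows that its difference from the value function has a small local Lipschitz constant. The proof uses no envelope theorem for saddle points, no generalized gradients, and no martingale argument. We also show that the conditioning assumption of the constrained theorem forces each value function to follow a single label. Changing the gradient estimator gives the $\mathcal O(\varepsilon^{-6})$ bound without that assumption.

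## 1 INTRODUCTION

In bilevel optimization, an upper-level decision is judged by the response it induces from a lower-level (LL) problem. Anonymous (2027), henceforth *the source*, considers continuous decisions $x\in\mathcal X\subset\mathbb R^p$, binary responses $y\in\mathcal Y=\{0,1\}^d$, and $m$ coupled constraints:

$$\min_{x\in\mathcal X,\;y} f(x,y)\quad\text{s.t.}\quad y\in\arg\min_{y'\in\mathcal Y}\{g(x,y'):c(x,y')\le0\}.$$

Fix $\gamma,\varrho>0$ and put $F:=f+\gamma g$. For $h\in\{F,g\}$, let $V_h(x):=\min\{h(x,y):y\in\mathcal Y,\ c(x,y)\le0\}$. The source's method, BiGAP, runs projected stochastic descent on the smoothed penalty

$$p_\gamma^\varrho(x):=\mathbb E_{w\sim\mathrm{Unif}(\mathbb B)}\,p_\gamma(x+\varrho w),\qquad p_\gamma:=V_F-\gamma V_g. \tag{1}$$

Its cost is counted in calls to exact submodular function minimization (SFM). Theorem 1 of the source bounds this cost when $c\equiv0$. Theorem 2 treats coupled constraints, and its much longer proof has two obstacles to overcome.

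The first is **T1) inexact sensitivity:** the inner solver returns an approximate saddle point of a Lagrangian, while descent needs $\nabla V_h$. The source proves that exact saddle sets move in a Lipschitz way, deduces differentiability and an envelope formula by a limiting argument, and then perturbs that formula. The second is **T2) dependent queries:** warm starts couple the samples within a batch. The source handles this through conditional biases and martingale increments. We ask:

**(Q)** *Can the same theorems be proved by looking only at the pair that the solver computes?*

They can. The contributions are as follows.

**C1) One descent bound.** Section 2 analyzes directions that stay close to an average of independent exact gradients. The error may depend on the past in any way, which disposes of **T2**. Section 3 deduces Theorem 1.

**C2) A frozen Lagrangian.** Section 4 resolves **T1** by one local Lipschitz estimate and deduces Theorem 2, with constants no larger than the source's.

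**C3) The role of conditioning.** Section 5, which the main proof does not use, shows how restrictive the conditioning assumption is and how to avoid it.

**Related work.** The algorithms and Theorems 1 and 2 belong to the source, whose proof is the only earlier one we know. We keep two of its ingredients and prove both in full. They are the analysis of averaged dual ascent under a Slater condition, which goes back to Nedić & Ozdaglar (2009), and the error bound of Hoffman (1952). Table 1 lists what changes.

Comparing two saddle values by crossing their saddle points is classical (Mills, 1956; Milgrom & Segal, 2002) and appears as Claim 8 of the source. Those works use it to identify a derivative at exact solutions, whereas we use it to estimate the error at an inexact one. Bolte et al. (2026) justify the Lagrangian gradient formula at exact, possibly nonunique solutions of definable problems.

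The smoothing facts are standard (Yousefian et al., 2012; Lin et al., 2022), and our descent inequality is of the kind used by Ghadimi et al. (2016) and Reddi et al. (2016). Section 5 uses the sphere identity of Flaxman et al. (2005). Estimators built from inexact values have been studied for bilevel problems by Chen et al. (2023) and Staudigl et al. (2024), and more generally by Pougkakiotis & Kalogerias (2025).

| Step | Source | This paper |
|---|---|---|
| Gradient for $c\equiv0$ | Clarke formula for finite minima | A gradient vanishes at a minimum |
| Dual ascent | Separate drift and regret arguments | One inequality, two substitutions |
| Error bound | Hoffman's projection argument | The same |
| Gradient under constraints | Stability of saddle sets, envelope theorem, perturbation | One local Lipschitz estimate |
| Warm starts | Conditional bias, martingale increments | Triangle inequality |

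Table 1: The two proofs of Theorems 1 and 2.

**Notation.** Unmarked norms are Euclidean, $\mathbb B$ is the closed unit ball, $\mathcal X^\varrho:=\mathcal X+\varrho\mathbb B$, and $\Pi$ denotes projection. We write $n:=2^d$ and $\Delta(\mathcal Y)\subset\mathbb R^n$ for the probability simplex, and identify a label with its point mass. Gradients are taken in $x$. Assumptions 1–4 and Theorems 1–2 are numbered as in the source.

## 2 DESCENT ON THE SMOOTHED PENALTY

Section 2.1 fixes the standing assumptions, and Section 2.2 gives the descent bound behind all three theorems.

### 2.1 Regularity, Submodularity, and Smoothing

**Assumption 1** (Regularity). *The set $\mathcal X$ is nonempty, compact, and convex. For each $y\in\mathcal Y$, the maps $f(\cdot,y)$, $g(\cdot,y)$, $c(\cdot,y)$ are $C^1$ on a neighborhood of $\mathcal X^\varrho$.*

**Assumption 2** (Submodularity). *For some $\beta\in[0,\gamma]$ and all $x\in\mathcal X^\varrho$, the functions $g$, $f+\beta g$, and $c_1,\dots,c_m$ are submodular in $y$.*

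Let $L_f,L_g,L_c$ bound the norms of $\nabla f,\nabla g,\nabla c$ on $\mathcal X^\varrho\times\mathcal Y$. Assumption 2 serves only to make the minimization of $h+\nu^\top c$ over $\mathcal Y$ a single SFM call, for $h\in\{F,g\}$ and $\nu\ge0$.

**Lemma 1** (Ball smoothing). *If $p_\gamma$ is $L_\gamma$-Lipschitz on $\mathcal X^\varrho$, then $\nabla p_\gamma^\varrho(x)=\mathbb E_w\nabla p_\gamma(x+\varrho w)$ on $\mathcal X$, and this gradient is $(L_\gamma\sqrt{p+1}/\varrho)$-Lipschitz.*

Appendix A.1 contains the proof.

### 2.2 Projected Descent with Bounded Errors

Throughout, $L_\gamma$ is any Lipschitz constant of $p_\gamma$ on $\mathcal X^\varrho$, and $H>0$ is any Lipschitz constant of $\nabla p_\gamma^\varrho$ on $\mathcal X$. Starting from $x^1\in\mathcal X$, each method iterates

$$x^{t+1}=\Pi_{\mathcal X}(x^t-\eta\bar G^t),\qquad \eta=1/(2H). \tag{2}$$

Put $\Delta_\gamma:=p_\gamma(x^1)-\min_{\mathcal X^\varrho}p_\gamma$. Stationarity is measured by

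$$\mathcal G(x):=\frac{x-\Pi_{\mathcal X}(x-\eta\nabla p_\gamma^\varrho(x))}{\eta},\qquad \mathcal R_T:=\frac1T\sum_{t=1}^T\mathbb E\|\mathcal G(x^t)\|^2 .$$

The output $x^{\rm out}$ is drawn uniformly from $x^1,\dots,x^T$, so $\mathbb E\|\mathcal G(x^{\rm out})\|^2=\mathcal R_T$.

**Proposition 1** (Descent). *Suppose that each $\bar G^t$ is almost surely within distance $b$ of an average of $M$ random vectors which, given $x^t$, are independent, have mean $\nabla p_\gamma^\varrho(x^t)$, and have norm at most $B$. Then*

$$\mathcal R_T\le\frac{4H(\Delta_\gamma+\varrho L_\gamma)}{T}+\Big(\frac{B}{\sqrt M}+b\Big)^2. \tag{3}$$

The proof is in Appendix A.2. BiGAP draws independent $w^{t,j}\sim\mathrm{Unif}(\mathbb B)$ and uses

$$\bar G^t=\frac1M\sum_{j=1}^M\big(\widehat G_F-\gamma\widehat G_g\big)(x^t+\varrho w^{t,j}), \tag{4}$$

where $\widehat G_h$ estimates $\nabla V_h$. Call a point *regular* if it is interior to $\mathcal X^\varrho$ and both $V_F$ and $V_g$ are differentiable there. When these functions are Lipschitz, Rademacher's theorem makes every query regular almost surely. It remains to bound $\|\widehat G_h-\nabla V_h\|$ at regular points.

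## 3 BiGAP-SFM: THE CASE $c\equiv0$

Algorithm 1 of the source is (2) and (4) with $\widehat G_h(x):=\nabla h(x,y)$, where $y$ is any minimizer of $h(x,\cdot)$. One last SFM call attaches a label to $x^{\rm out}$.

**Theorem 1** (Unconstrained LL). *Let Assumptions 1 and 2 hold with $c\equiv0$. Then $p_\gamma$ is $(L_f+2\gamma L_g)$-Lipschitz, and $\mathcal R_T\le\varepsilon^2$ for all positive integers*

$$M\ge12L_\gamma^2\varepsilon^{-2},\qquad T\ge16H(\Delta_\gamma+\varrho L_\gamma)\varepsilon^{-2}.$$

*With the least such integers and $H$ from Lemma 1, the number of SFM calls is*

$$2MT+1=\mathcal O\big(\sqrt p\,(L_\gamma^4+\Delta_\gamma L_\gamma^3/\varrho)\,\varepsilon^{-4}\big).$$

Appendix A.3 proves this by checking that $b=0$ in (3).

## 4 EXTENSION: COUPLED LL CONSTRAINTS

For $h\in\{F,g\}$, $a\in\Delta(\mathcal Y)$, and $\nu\in\mathbb R_+^m$, define

$$\mathcal L_h(x,a,\nu):=\sum_y a_y\big(h(x,y)+\nu^\top c(x,y)\big).$$

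**Assumption 3** (Strict feasibility and exact duality). *There is $\sigma>0$ such that each $x\in\mathcal X^\varrho$ has a label $\bar y$ with $c(x,\bar y)\le-\sigma\mathbf 1$. For both $h$ and all such $x$, we have $V_h(x)=\max_{\nu\ge0}\min_y\mathcal L_h(x,y,\nu)$, with the maximum attained.*

Let $D_h:=\max(h(x,y)-h(x,y'))$ and $C_\varrho:=\max\|c(x,y)\|$, over $x\in\mathcal X^\varrho$ and all labels. An optimal multiplier satisfies $V_h(x)\le h(x,\bar y)-\sigma\|\nu\|_1$, so $\|\nu\|_1\le D_h/\sigma$. As in the source, fix a box $\mathcal B_h=[0,r_h]^m$, with $r_h>0$, that contains all optimal multipliers for all $x\in\mathcal X^\varrho$. Set

$$\mathrm{Gap}_h(x,a,\nu):=\max_{q\in\mathcal B_h}\mathcal L_h(x,a,q)-\min_{y}\mathcal L_h(x,y,\nu).$$

**The algorithm.** At a query $x$, the routine DUAL (Algorithm 2 of the source) performs $K$ steps

$$y^k\in\arg\min_y\mathcal L_h(x,y,\nu^k),\qquad \nu^{k+1}=\Pi_{\mathbb R_+^m}\big(\nu^k+\theta c(x,y^k)\big),$$

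with $\theta=\alpha_h/\sqrt K$ and $\alpha_h:=r_h\sqrt m/C_\varrho$. It returns $\widehat G_h(x):=\nabla\mathcal L_h(x,\bar a,\bar\nu)$, where $\bar a$ is the empirical distribution of $y^0,\dots,y^{K-1}$ and $\bar\nu$ is the mean of $\nu^0,\dots,\nu^{K-1}$. For each $h$, the first call starts at $\nu^0=0$, and every later call starts where the previous one ended.

BiGAP-PD (Algorithm 3 of the source) is (2) and (4) with these estimates and budgets $K_F,K_g$. One last call for $F$ attaches a label to $x^{\rm out}$.

**Convergence analysis.** We use the source's constants

$$\tilde r_h:=\frac{D_h+\alpha_hC_\varrho^2/2}{\sigma}+\alpha_hC_\varrho,\qquad \Gamma_h:=\frac{(\tilde r_h+r_h\sqrt m)^2}{2\alpha_h}+\frac{\alpha_hC_\varrho^2}{2},$$

and $B_h:=\max\|\nabla\mathcal L_h(x,y,\nu)\|$ over $\mathcal X^\varrho\times\mathcal Y\times[0,\tilde r_h]^m$. Note that $\tilde r_h>r_h$.

**Lemma 2** (Dual ascent). *Under Assumptions 1–3, every call of DUAL has $\|\nu^k\|\le\tilde r_h$ for all $k$, and $\mathrm{Gap}_h(x,\bar a,\bar\nu)\le\Gamma_h/\sqrt K$.*

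The proof is in Appendix B.1. The saddle set $\mathcal S_h(x)$ consists of the pairs $(\nu,a)\in\mathbb R^{m+n}$ that solve the linear system

$$\begin{gathered}\nu\ge0,\qquad a\ge0,\qquad \mathbf 1^\top a\le1,\qquad \mathbf 1^\top a\ge1,\\ \mathcal L_h(x,a,q)-\mathcal L_h(x,y,\nu)\le0\quad\text{for all vertices }q\text{ of }\mathcal B_h\text{ and all }y\in\mathcal Y.\end{gathered} \tag{5}$$

A *row* is the coefficient vector of one of these inequalities, written in the form "$\le$". The source also lists the bounds $\nu_i\le\tilde r_h$. They are never active, because saddle multipliers lie in $\mathcal B_h$ (Appendix B.2).

**Assumption 4** (Uniform conditioning). *There is $\kappa>0$ such that, for both $h$ and all $x\in\mathcal X^\varrho$, each maximal linearly independent family of rows active at a point of $\mathcal S_h(x)$ has least singular value at least $1/\kappa$.*

By padding coefficients with zeros, any independent rows $A_i$ active at a common point of $\mathcal S_h(x)$ then satisfy

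$$\|\lambda\|\le\kappa\,\Big\|\sum_i\lambda_iA_i\Big\|\quad\text{for all }\lambda. \tag{6}$$

**Proposition 2** (Frozen Lagrangian). *Let Assumptions 1, 3, and 4 hold. If $x$ is regular, $a\in\Delta(\mathcal Y)$, and $\nu\in[0,\tilde r_h]^m$, then*

$$\|\nabla V_h(x)-\nabla\mathcal L_h(x,a,\nu)\|\le\kappa\sqrt{m+n}\,(\sqrt n\,B_h+L_c)\,\mathrm{Gap}_h(x,a,\nu).$$

The proof is in Appendix B.2. A pair with a small gap at $x$ keeps a small gap nearby, so every nearby problem has a saddle point close to this one pair. Each increment of $V_h$ is therefore bounded by an increment of a Lagrangian close to the frozen one.

Define

$$C_h:=\kappa\sqrt{m+n}\,(\sqrt n\,B_h+L_c)\,\Gamma_h,$$

and let $C_{\rm or}$ be any number at least $\max\{C_F,\gamma C_g\}$.

**Theorem 2** (Coupled constraints). *Let Assumptions 1–4 hold. Then $p_\gamma$ is Lipschitz with constant $L_f+2\gamma L_g+m(r_F+\gamma r_g)L_c$, and BiGAP-PD has $\mathcal R_T\le\varepsilon^2$ for all positive integers*

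$$M\ge\frac{36(B_F+\gamma B_g)^2}{\varepsilon^2},\qquad K_F,K_g\ge\frac{144C_{\rm or}^2}{\varepsilon^2},\qquad T\ge\frac{24H(\Delta_\gamma+\varrho L_\gamma)}{\varepsilon^2}.$$

*With the least such integers, it makes $TM(K_F+K_g)+K_F=\mathcal O(\varepsilon^{-6})$ SFM calls.*

The proof is in Appendix B.3. The source's counterpart of $C_h$, given by its Lemma 5 and equation (43), is $\kappa\sqrt{(n+1)(m+n)}\,(B_h+\sqrt mL_c)\Gamma_h$. This is at least $C_h$, so Theorem 2 includes the source's parameter choices.

## 5 EXTENSION: REMOVING THE CONDITIONING ASSUMPTION

The source observes that Assumption 4 excludes kinks of $V_h$. In fact it excludes considerably more.

**Proposition 3** (Rigidity). *Under Assumptions 1, 3, and 4, each $h\in\{F,g\}$ has a label $y_h$ such that $V_h=h(\cdot,y_h)$ on all of $\mathcal X^\varrho$. Moreover, $\kappa\ge2^{d/2}$.*

Appendix C.1 gives the proof. The assumption can be dropped if DUAL reports a value instead of a gradient. Put

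$$\widehat V_h(x):=\frac1K\sum_{k<K}\mathcal L_h(x,y^k,\nu^k),\qquad \widehat p:=\widehat V_F-\gamma\widehat V_g.$$

With independent $u^{t,j}$ uniform on the unit sphere, replace (4) by

$$\bar G^t=\frac{p}{2\varrho M}\sum_{j=1}^M\big(\widehat p(x^t+\varrho u^{t,j})-\widehat p(x^t-\varrho u^{t,j})\big)u^{t,j}. \tag{7}$$

**Theorem 3** (No conditioning). *Under Assumptions 1–3, iteration (2) with direction (7) has $\mathcal R_T\le\varepsilon^2$ for all positive integers*

$$M\ge\frac{8p^2L_\gamma^2}{\varepsilon^2},\qquad K\ge\frac{2p^2(\Gamma_F+\gamma\Gamma_g)^2}{\varrho^2\varepsilon^2},\qquad T\ge\frac{8H(\Delta_\gamma+\varrho L_\gamma)}{\varepsilon^2}.$$

*With the least such integers, it makes $4TMK=\mathcal O(\varepsilon^{-6})$ SFM calls.*

The proof, in Appendix C.2, involves no saddle sets or error bounds, and neither $\kappa$ nor $2^d$ enters the budgets. Since the estimator differs, this result complements Theorem 2 and does not replace it.

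## 6 CONCLUSIONS AND FUTURE WORK

Both BiGAP guarantees follow from one descent bound and a pointwise estimate of the oracle error. Under coupled constraints, that estimate comes from comparing the value function with a frozen Lagrangian. We have not revisited the source's results on penalty exactness, Goldstein stationarity, or single-query batches. In view of Proposition 3, a useful next step would be a rate for the unmodified BiGAP-PD when the value functions switch between labels.

## A PROOFS FOR DESCENT AND THE UNCONSTRAINED METHOD

### A.1 Proof of Lemma 1

Extend $p_\gamma$ to an $L_\gamma$-Lipschitz function on $\mathbb R^p$ by composing it with $\Pi_{\mathcal X^\varrho}$. This leaves (1) unchanged on $\mathcal X$. Rademacher's theorem and dominated convergence give the gradient formula.

Let $\omega_p$ be the volume of $\mathbb B$. A line parallel to $x-x'$ meets the symmetric difference of $x+\varrho\mathbb B$ and $x'+\varrho\mathbb B$ in length at most $2\|x-x'\|$. That set therefore has volume at most $2\|x-x'\|\,\omega_{p-1}\varrho^{p-1}$, and

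$$\|\nabla p_\gamma^\varrho(x)-\nabla p_\gamma^\varrho(x')\|\le\frac{2\omega_{p-1}}{\omega_p}\,\frac{L_\gamma}{\varrho}\,\|x-x'\|.$$

Log-convexity of the gamma function gives $\omega_{p-1}/\omega_p\le\sqrt{(p+1)/(2\pi)}$, which proves the claim. □

### A.2 Proof of Proposition 1

Write $P:=p_\gamma^\varrho$, fix $t$, and put

$$\xi:=\bar G^t-\nabla P(x^t),\qquad Q(s):=\langle\nabla P(x^t),s\rangle+H\|s\|^2.$$

Over the convex set $\mathcal X-x^t$, the exact step $v:=-\eta\mathcal G(x^t)$ minimizes $Q$, and the actual step $u:=x^{t+1}-x^t$ minimizes $Q+\langle\xi,\cdot\rangle$. Both functions are $2H$-strongly convex. In particular, $Q(v)\le Q(0)-H\|v\|^2=-H\|v\|^2$. Together with smoothness of $P$, this gives

$$P(x^{t+1})-P(x^t)\le Q(u)\le Q(v)+\langle\xi,v-u\rangle-H\|v-u\|^2\le-H\|v\|^2+\frac{\|\xi\|^2}{4H}.$$

Multiplying by $4H$,

$$\|\mathcal G(x^t)\|^2\le4H\big(P(x^t)-P(x^{t+1})\big)+\|\xi\|^2.$$

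The independent average has mean-square error at most $B^2/M$, so the triangle inequality in $L^2$ gives $\mathbb E\|\xi\|^2\le(B/\sqrt M+b)^2$. Sum over $t$, using $P(x^1)\le p_\gamma(x^1)+\varrho L_\gamma$ and $P(x^{T+1})\ge\min_{\mathcal X^\varrho}p_\gamma$. □

### A.3 Proof of Theorem 1

A minimum of functions with a common Lipschitz constant has that constant, which gives the first claim. Let $x$ be regular and let $y$ minimize $h(x,\cdot)$. The function $h(\cdot,y)-V_h$ is nonnegative and vanishes at $x$, so its gradient there is zero. Hence $\widehat G_h(x)=\nabla V_h(x)$.

Almost surely, then, $\bar G^t$ is the average of the vectors $\nabla p_\gamma(x^t+\varrho w^{t,j})$. By Lemma 1, Proposition 1 applies with $B=L_\gamma$ and $b=0$. It yields $\mathcal R_T\le\varepsilon^2/4+\varepsilon^2/12<\varepsilon^2$. □

## B PROOFS FOR THE CONSTRAINED METHOD

In B.1 and B.2 we fix $h$ and omit it from subscripts.

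### B.1 Proof of Lemma 2

Let $q\ge0$ and $y\in\mathcal Y$. Minimality of $y^k$ and nonexpansiveness of the projection give

$$\begin{aligned}\mathcal L(x,y^k,q)-\mathcal L(x,y,\nu^k)&\le\langle q-\nu^k,c(x,y^k)\rangle\\&\le\frac{\|\nu^k-q\|^2-\|\nu^{k+1}-q\|^2}{2\theta}+\frac{\theta C_\varrho^2}{2}.\end{aligned} \tag{8}$$

First take $(q,y)=(0,\bar y)$. The left side is at least $\sigma\|\nu^k\|-D$. Since $\theta\le\alpha$, the norm of the multiplier cannot increase when $\|\nu^k\|\ge\tilde r-\alpha C_\varrho$. In any step it increases by at most $\alpha C_\varrho$. Induction over all steps of all calls gives $\|\nu^k\|\le\tilde r$.

Next take any $q\in\mathcal B$ and any $y$, and average (8) over $k$. The left side becomes $\mathcal L(x,\bar a,q)-\mathcal L(x,y,\bar\nu)$. The right side telescopes to at most

$$\frac{(\tilde r+r\sqrt m)^2}{2\theta K}+\frac{\theta C_\varrho^2}{2}=\frac{\Gamma}{\sqrt K}.\qquad\square$$

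### B.2 Proof of Proposition 2

**Saddle inequalities.** Let $x\in\mathcal X^\varrho$ and let $\nu^\star$ be an optimal multiplier. Paired with a constrained minimizer, it solves (5), so $\mathcal S(x)$ is nonempty. Every $(\nu,a)\in\mathbb R_+^m\times\Delta(\mathcal Y)$ satisfies

$$\min_y\mathcal L(x,y,\nu)\le V(x)\le\mathcal L(x,a,\nu^\star)\le\max_{q\in\mathcal B}\mathcal L(x,a,q).$$

Thus the gap is nonnegative. For $(\nu,a)\in\mathcal S(x)$ equality holds throughout, so $\nu$ is optimal, $\nu\in\mathcal B$, and

$$\mathcal L(x,a,q)\le V(x)\le\mathcal L(x,a',\nu)\qquad\text{for all }q\in\mathcal B,\ a'\in\Delta(\mathcal Y). \tag{9}$$

**Hoffman's bound.** Let $z=(\nu,a)\in\mathbb R_+^m\times\Delta(\mathcal Y)$ have gap $\delta$ at $x$, and put $v:=z-\Pi_{\mathcal S(x)}z$. The vector $v$ lies in the cone generated by the rows active at the projection. By Carathéodory's theorem for cones, $v=\sum_i\lambda_iA_i$ with $\lambda\ge0$ and at most $m+n$ independent such rows. Each $\langle A_i,v\rangle$ is the residual at $z$ of an inequality in (5), so it is at most $\delta$. By (6), $\|v\|^2\le\delta\|\lambda\|_1\le\delta\sqrt{m+n}\,\kappa\|v\|$. Hence

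$$\operatorname{dist}\big((\nu,a),\mathcal S(x)\big)\le\kappa\sqrt{m+n}\;\mathrm{Gap}(x,a,\nu). \tag{10}$$

**The local Lipschitz estimate.** Now fix $x,a,\nu$ as in the proposition, and let $s$ exceed the right side of (10). The gap is continuous in $x$. So there is a ball $N\subset\mathcal X^\varrho$ centered at $x$ such that every point of $N$ has a saddle pair within distance $s$ of $(\nu,a)$.

Take $x_1,x_2\in N$, with such pairs $(\nu_1,a_1)$ and $(\nu_2,a_2)$. Applying (9) at both points gives

$$V(x_2)-V(x_1)\le\mathcal L(x_2,a_1,\nu_2)-\mathcal L(x_1,a_1,\nu_2).$$

The function

$$\mathcal L(\cdot,a_1,\nu_2)-\mathcal L(\cdot,a,\nu)=\sum_y(a_1-a)_y\,\mathcal L(\cdot,y,\nu)+(\nu_2-\nu)^\top\sum_y(a_1)_y\,c(\cdot,y)$$

has gradient of norm at most $(\sqrt nB+L_c)s$ on $N$. Therefore $R:=V-\mathcal L(\cdot,a,\nu)$ satisfies

$$R(x_2)-R(x_1)\le(\sqrt nB+L_c)\,s\,\|x_2-x_1\|\qquad\text{for all }x_1,x_2\in N.$$

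It follows that $\|\nabla R(x)\|\le(\sqrt nB+L_c)s$. Taking the infimum over $s$ finishes the proof. □

### B.3 Proof of Theorem 2

On the convex set $\mathcal X^\varrho$ we have $V_h=\max_{\nu\in\mathcal B_h}\min_y\mathcal L_h(\cdot,y,\nu)$. Maxima and minima preserve a common Lipschitz constant. This gives the stated constant for $p_\gamma$, and also the constant $B_F+\gamma B_g$.

By Lemma 2 and Proposition 2, every call at a regular point has $\|\widehat G_h-\nabla V_h\|\le C_h/\sqrt{K_h}$, regardless of the earlier queries. So $\bar G^t$ is almost surely within

$$b=\frac{C_F}{\sqrt{K_F}}+\frac{\gamma C_g}{\sqrt{K_g}}\le\frac\varepsilon6$$

of the average of the vectors $\nabla p_\gamma(x^t+\varrho w^{t,j})$. These vectors do not involve the solver and are independent given $x^t$. Lemma 1 and Proposition 1, with $B=B_F+\gamma B_g$, give

$$\mathcal R_T\le\frac{\varepsilon^2}{6}+\Big(\frac\varepsilon6+\frac\varepsilon6\Big)^2<\varepsilon^2.$$

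Each query costs $K_F+K_g$ SFM calls, and the final call costs $K_F$. □

## C PROOFS FOR SECTION 5

### C.1 Proof of Proposition 3

Fix $x$, a constrained minimizer $y^\star$, and an optimal multiplier $\nu^\star$. Exact duality forces $\nu_i^\star c_i(x,y^\star)=0$ for all $i$. At the saddle pair $(\nu^\star,y^\star)$, the inequality of (5) indexed by $(q,y)=(0,y^\star)$ is therefore active. Its row is $A_0=(-c(x,y^\star),\,h(x,\cdot))$.

Let $u\ne y^\star$ be a label and let $e_u$ be its coordinate vector. The following constraints are also active, and their rows are independent:

- $\nu_i\ge0$ for each $i$ with $\nu_i^\star=0$;
- $a_y\ge0$ for each $y\notin\{u,y^\star\}$;
- $\mathbf 1^\top a\le1$.

Their span does not contain $e_u$, and subtracting a suitable element of it from $A_0$ leaves $(h(x,u)-V_h(x))e_u$. If this vector is nonzero, adjoining $A_0$ preserves independence, and (6) gives $|h(x,u)-V_h(x)|\ge1/\kappa$.

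Thus, for every label $u$, the continuous function $|h(\cdot,u)-V_h|$ takes no value in $(0,1/\kappa)$. Choose $u$ so that it vanishes at one point. Since $\mathcal X^\varrho$ is connected, it vanishes everywhere.

Finally, the $n$ rows of $\mathbf 1^\top a\le1$ and $a_y\ge0$ for $y\ne y^\star$ are active and independent, and they sum to $e_{y^\star}$. By (6), $\sqrt n\le\kappa$. □

### C.2 Proof of Theorem 3

The Lipschitz bounds in Appendix B.3 do not use Assumption 4. In (8), take $y=y^k$ and let $q$ be an optimal multiplier, so that $\mathcal L_h(x,y^k,q)\ge V_h(x)$. Averaging as in Appendix B.1 and using weak duality gives

$$0\le V_h(x)-\widehat V_h(x)\le\Gamma_h/\sqrt K.$$

Replacing $\widehat p$ by $p_\gamma$ therefore changes (7) by at most

$$b=\frac{p(\Gamma_F+\gamma\Gamma_g)}{2\varrho\sqrt K}\le\frac{\varepsilon}{\sqrt8}.$$

After this replacement, (7) is an average of $M$ conditionally independent vectors of norm at most $pL_\gamma$. By symmetry and the divergence theorem, each has mean

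$$\frac p\varrho\,\mathbb E_u\big[p_\gamma(x^t+\varrho u)\,u\big]=\mathbb E_w\nabla p_\gamma(x^t+\varrho w)=\nabla p_\gamma^\varrho(x^t).$$

Proposition 1 gives $\mathcal R_T\le\varepsilon^2/2+(2\varepsilon/\sqrt8)^2=\varepsilon^2$. Each sample uses four calls of DUAL with $K$ steps each. □
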